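# Repairing weak theories in DFA induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory can shorten the two-part code of a sample and still fit the sample badly. We show that, for random targets, such a theory can be repaired efficiently. The target is a random binary DFA with $n$ states. Examples are drawn uniformly from the strings of length at most $l$, as in the Abbadingo problems. For every $\varepsilon>0$ there is a $\tau>0$ such that, for $2\log n\le l\le n^{\tau}$ and all but a vanishing fraction of the targets:

- Every theory that beats guessing by $n^{-\tau}$, wherever its errors lie, can be turned in polynomial time into a DFA of nearly the size of the target with error at most $n^{-3\tau}$. The repair uses $n^{1+\varepsilon}$ fresh examples.
- These examples may be all positive or all negative.
- Any DFA of moderate size that saves $n^{-\tau/4}$ bits per example, on a sparse random sample of at least $n^{1+\varepsilon}$ positive examples, is such a theory. After the repair the two-part code is optimal and the randomness deficiency is zero, both to within $o(1)$ bits per example.

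For these targets, then, the difficulty of DFA induction lies in the first small amount of compression. We do not show how to obtain that first amount.

## 1 Introduction: short codes and good theories

The Minimum Description Length principle (MDL) selects the theory with the shortest two-part code. Vereshchagin and Vitányi [2004] proved that this theory also has essentially the best fit, as measured by randomness deficiency. A practical learner seldom reaches the optimum, and away from the optimum the guarantee fails. Adriaans and Vitányi [2009] showed that a shorter code can come with a worse fit.

Adriaans and Jacobs [2006] examined the consequences for DFA induction. They argued that a single merge can move code length and fit in opposite directions. In experiments on the random targets of the Abbadingo competition (Lang et al. [1998]) they found that MDL judges finished solutions well but steers the search poorly. They also claimed that negative examples are of no more use than positive ones for improving a bad solution. This leaves a basic question open. If we have a theory that compresses the data a little, can we get a good theory from it efficiently, and do we need negative data to do so?

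We answer the question for random targets, uniform examples and strings that are not too long. One weak theory and a nearly linear number of fresh positive examples suffice (Theorem 3.1). The weak theory need not be an automaton. It may be wrong on almost half of the strings, and an adversary who knows the target may choose its errors.

The closest earlier results make different assumptions. Cheng [2026] recently proved that random DFA's can be learned in polynomial time from uniform labelled words of a fixed length. The sample size there is a polynomial of very high degree, and we know of no polynomial-time learner that works unaided with $n^{1+\varepsilon}$ examples. The algorithm of Angluin [1987] needs a truthful teacher. Its extension by Angluin et al. [1997] takes time that grows with the number of lies, and Ye et al. [2023] study its behaviour under noise experimentally. Boosting (Schapire [1990]) needs weak theories for many different distributions. The amplification method of Boneh and Lipton [1993] needs weak theories for other, composite targets. Our theorem needs one theory, for one target and one distribution. In this it resembles the theorem of Goldreich and Levin [1989] on parity functions.

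## 2 Theories and two-part codes

Logarithms are binary and all asymptotic statements refer to $n\to\infty$.

### 2.1 Random targets

**Definition 2.1** *A* random target *$A$ has state set $Q=\{1,\dots,n\}$, start state $q_0=1$ and alphabet $\{0,1\}$. Its $2n$ transitions lead to independent uniform states. Each state has an independent uniform label $f(q)\in\{-1,1\}$, where $1$ means accepting.*

We write $qw$ for the state reached from $q$ on the word $w$, and $f(x)$ for $f(q_0x)$. The number of states reachable from $q_0$ is $s$. Let $U=\{0,1\}^{\le l}$ and $N=|U|$, and let $L$ be the set of accepted strings in $U$. A *positive example* is a uniform element of $L$, and a *negative example* is a uniform element of $U\setminus L$. Apart from a rejection step on the depth of the automaton, this is the Abbadingo setting, where $l$ is about $2\log n+3$.

**Definition 2.2** *A* theory *is any function $g:U\to\{-1,0,1\}$. Its* edge *is $N^{-1}\sum_{x\in U}g(x)f(x)$. The* error *of a DFA is the fraction of $U$ on which it disagrees with $A$.*

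A $\pm1$-valued theory with edge $\eta$ is right on a fraction $(1+\eta)/2$ of $U$. We regard a DFA as the theory that is $1$ on the strings it accepts and $0$ elsewhere.

### 2.2 Code length and randomness deficiency

Let $D\subseteq L$ have $d$ elements. Let $B$ be a DFA with $t$ states, all reachable, that accepts a set $M\subseteq U$ with $D\subseteq M$. Put $m=|M|$. We use the code of Adriaans and Jacobs [2006] for positive data:

$$\Lambda(B,D)=c(B)+\log\binom md,\qquad c(B)=t+2t\log t-\log (t-1)!.$$

Up to renaming of states, there are at most $2^{c(B)}$ such automata with $t$ states. Without any theory, $D$ costs $\log\binom Nd$ bits. The *randomness deficiency* of $D$ in $M$ is

$$\delta(D|M,d)=\log\binom md-K(D|M,d),$$

where $K$ is prefix Kolmogorov complexity.

## 3 Using a weak theory for DFA induction

**Theorem 3.1** *For every $0<\varepsilon\le1/2$ there are a $\tau$ with $0<\tau\le\varepsilon/4$ and a randomized algorithm with the following property. Let $2\log n\le l\le n^{\tau}$. With probability $1-o(1)$, a random target is such that the following holds for* every *theory $g$ with edge at least $n^{-\tau}$.*

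*The algorithm is given $n$, $l$, oracle access to $g$, and $n^{1+\varepsilon}$ independent positive examples drawn after $g$ is fixed. It runs in time polynomial in $n$. With probability $1-o(1)$ it outputs a DFA with at most $s+2n/l$ states and error at most $n^{-3\tau}$.*

*The same holds with negative examples in place of positive ones.*

The proof takes up Sections 4 and 5. We first draw the consequence for MDL.

**Corollary 3.2** *Take $\varepsilon,\tau,l$ as in Theorem 3.1. Let $D$ be a uniformly random $d$-element subset of $L$, where $n^{1+\varepsilon}\le d\le Nn^{-\tau}$. With probability $1-o(1)$ over $A$ and $D$, the following holds for every DFA $B$ that accepts $D$ and satisfies*

$$c(B)\le\tfrac{\tau}{4}\,d\log n,\qquad \Lambda(B,D)\le\log\binom Nd-d\,n^{-\tau/4}.$$

*From $B$, $D$ and $n^{1+\varepsilon}$ fresh positive examples one can compute in polynomial time, with probability $1-o(1)$, a DFA $B^*$ that accepts a set $M^*\supseteq D$ with*

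$$\Lambda(B^*,D)\le K(D)+O(dn^{-\tau}),\qquad \delta(D|M^*,d)\le O(dn^{-\tau}).$$

Proof: By Lemma 4.1(d) below we may assume $2|L|/N=1\pm n^{-1/4}$.

We first show that $B$ has an edge. Put $r=|M\cap L|/|L|$ and $x=2^{-c(B)/d}$, so that $x\ge n^{-\tau/4}$. A fixed $B$ accepts $D$ with probability at most $r^d$. There are at most $d^2$ admissible numbers of states. By a union bound, with probability at least $1-1/d$ every admissible $B$ that accepts $D$ has $r^d\ge2^{-c(B)}d^{-3}$. This gives $r\ge x(1-1/n)$.

The assumption on $\Lambda(B,D)$ gives

$$\Big(\frac{m-d}{N}\Big)^d\le\binom md\Big/\binom Nd\le x^d\,2^{-dn^{-\tau/4}},$$

so $m/N\le x(1-n^{-\tau/4}/2)+n^{-\tau}$. The edge of $B$ is therefore

$$r\,\frac{2|L|}{N}-\frac mN\ \ge\ \tfrac12n^{-\tau/2}-2n^{-1/4}-n^{-\tau}\ \ge\ n^{-\tau}.$$

Theorem 3.1 now yields a DFA $\hat A$ with at most $2n$ states and error at most $n^{-3\tau}$. There are only $2^{O(n\log n)}$ such automata. By the Chernoff bound, with probability $1-o(1)$ each of them rejects $O(dn^{-3\tau}+n\log n)$ strings of $D$.

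Form $B^*$ by placing the prefix tree of the rejected strings in front of $\hat A$. It accepts those strings and otherwise behaves as $\hat A$ does. Each rejected string adds at most $l+1$ states, and each state costs $O(l)$ bits. Hence $c(B^*)=O(dn^{-\tau})$. Since $|M^*|\le|L|+n^{-3\tau}N$, we get

$$\Lambda(B^*,D)\le\log\binom{|L|}{d}+O(dn^{-\tau}).$$

By counting, $K(D)\ge\log\binom{|L|}d-\log n$ with probability at least $1-1/n$. This proves the first claim. The second follows from $K(D)\le c(B^*)+K(D|M^*,d)+O(l)$.

End of proof.

**Corollary 3.3** *Let $2\log n\le l\le n^{o(1)}$ and fix $a>1$. Suppose that, on a random target and with probability $1-o(1)$, a polynomial-time learner finds an efficiently computable theory with edge $n^{-o(1)}$ from $n^a$ examples. The examples may be positive, negative, or uniform with labels. Then a polynomial-time learner finds, with probability $1-o(1)$, a DFA with $s+o(n)$ states and error $n^{-\Omega(1)}$ from $(1+o(1))n^a$ examples of the same kind.*

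Proof: Apply Theorem 3.1 with $\varepsilon<a-1$. In the labelled case use the positive strings among $3n^{1+\varepsilon}$ further examples.

End of proof.

### 3.1 Discussion

Theorem 3.1 is a statement about computation. Exhaustive search would learn the target from the $n^{1+\varepsilon}$ examples alone. The weak theory is what allows us to do it in polynomial time.

There is no conflict with the observations of Adriaans and Jacobs [2006], because $B^*$ is not obtained by merging or splitting states of $B$. We use $B$ only to decide which examples to pool.

Some assumption on the target is needed. For any regular language $L'$, the language $0\{0,1\}^*\cup1L'$ has an obvious theory with edge about $1/2$. Repairing that theory means learning $L'$. For arbitrary DFA's this is hard even under the uniform distribution, assuming local pseudorandom generators with polynomial stretch (Daniely and Vardi [2021]).

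The main obstacle in the proof is that a weak theory may confuse states systematically. It may, for example, pair off the states at some depth and treat the two members of each pair identically. No examination of the theory separates such a pair, so at first we obtain only *mixtures* of states. We separate them by reading further letters. In a random target, the descendants of confused pairs spread over a much larger set of pairs (Lemma 4.3). A state then appears with many different partners, and averaging removes the partners.

## 4 Properties of a random target

Put $\gamma=10^{-13}\varepsilon$ and $\tau=\gamma^2/4$. Let $b=b_0$ be the power of two in $[n^\gamma,2n^\gamma)$, and define

$$b_{i+1}=b_i^{100},\qquad h=\log b_5,\qquad J=4h+2,\qquad\zeta=1/b_3,\qquad t_0=\lceil\log(n/l)\rceil .$$

We take $n$ large throughout. Then $2^J\le n^{\varepsilon/100}$ and $l^{10}=o(b)$. No attempt has been made to optimize these constants.

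The *search* from a set of one or two states reveals, in breadth-first order, both transitions of every state at distance less than $J$ from the set. A transition is a *collision* if it leads to a state already seen. The other transitions form a forest. Two distinct states are *twins* if they have the same 0-successor and the same 1-successor.

Let $\mu_r$ be the distribution of $q_0w$ for uniform $w\in\{0,1\}^r$. Let $\nu$ be the distribution of $qw$ for uniform $q\in Q$ and uniform $w\in\{0,1\}^h$. A state $z$ is *thin* if $\nu(z)\le b^{-6}/n$.

Vectors indexed by states carry the Euclidean norm. For functions on a set of words, inner products and norms are averages over that set.

### 4.1 Local properties

The first two lemmas use standard exposure arguments. A version of Lemma 4.1(a) for a single state appears, for instance, in Cheng [2026].

**Lemma 4.1** *With probability $1-o(1)$ a random target has the following properties.*

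*(a) Every search from one state has at most one collision. Every search from two states has at most two, and at most $\sqrt n$ pairs have two.*

*(b) For every state $z$ and every word $w$ with $|w|\le J$, at most $b$ states $q$ have $qw=z$.*

*(c) Let $h\le r\le J$, let $q_1,\dots,q_4$ be any states, and let $w$ be uniform in $\{0,1\}^r$. Then $\mathbf E_w\prod_if(q_iw)$ is within $\zeta$ of the probability that every state occurs an even number of times among $q_1w,\dots,q_4w$.*

*(d) $\|\mu_r\|^2\le b/n$ for $t_0\le r\le l$, and $2|L|/N=1\pm n^{-1/4}$.*

*(e) $\sum_{r=t_0}^{l}\mu_r(\text{thin states})\le b^{-2}$.*

Proof: (a) A search reveals at most $2^{J+2}$ transitions and sees at most $2^{J+2}$ states. So it has $i$ or more collisions with probability at most $(4^{J+2}/n)^i$. Union bounds give the first two claims, and Markov's inequality gives the third.

(b) Fix $z$ and $w$. Let $X$ be the number of states $q$ with $qw=z$, and put $j=\lceil3/\gamma\rceil$. Declare $z$ seen, and follow $w$ from $j$ independent uniform states in turn. To end in $z$, a walk must start at or step onto a state that was seen before that walk began. This has conditional probability $O(J^2/n)$. Hence $\mathbf EX^j=O(J^{2j})$ and $\Pr(X>b)=O(J^{2j}n^{-3})$. Now sum over $z$ and $w$.

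(c) Fix transitions that satisfy (a). We use the following fact:

$$\text{at most two words of a given length }r\le J\text{ lead from }q\text{ to }z. \tag{1}$$

Indeed, a walk from $q$ to $z$ is determined by how often it uses the single collision. Among walks that use it at least once, the length increases with the number of uses.

Over the random labels, the expectation of the average in (c) is the stated probability. The average depends on at most $4\cdot2^r$ labels. By (1), flipping one label changes it by at most $16\cdot2^{-r}$. By the bounded differences inequality, a deviation of $\zeta$ has probability at most $2\exp(-\zeta^22^h/512)$. This is small enough for a union bound over all $r$ and all quadruples.

(d) Two distinct words of length at most $l$ can end in the same state only if following them produces a collision. This has probability $O(l^2/n)$. So $\mathbf E\|\mu_r\|^2\le2^{-r}+O(l^2/n)$, and Markov's inequality applies to the sum over $r$. For the same reason $2|L|/N-1$, which has mean zero, has variance at most $1/N+O(l^2/n)$. Chebyshev's inequality gives the second claim.

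(e) Thinness does not depend on the start state. By symmetry we may therefore compute the expectation of $\mu_r(\text{thin})$ with a uniform start state. Let $\lambda$ be the distribution after $r-h$ steps from a uniform start. As in (d), $\mathbf E\|\lambda\|^2=O(l^2/n)$. By Cauchy–Schwarz, the probability of being in a thin state $h$ steps later is at most

$$\|\lambda\|\,\big(n\,\nu(\text{thin})\big)^{1/2}\le\|\lambda\|\sqrt n\,b^{-3}.$$

The sum in (e) thus has expectation $O(l^2b^{-3})=o(b^{-2})$.

End of proof.

We say that a word $w$ *joins* $q$ and $q'$ if $qw=q'w$.

**Lemma 4.2** *Assume (a), let $q\ne q'$, and consider words of length at most $J$.*

1. *If $q$ and $q'$ are joined by a word that starts with 0 and by a word that starts with 1, then their search has two collisions. In particular, at most $2\sqrt n$ states have a twin.*
2. *If $q$ and $q'$ are not twins, then at most $3/4$ of the words of length $h$ join them.*

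Proof: The *address* of a collision is the word on the forest path to its source, followed by its own letter. A word that has no address as a prefix follows the forest from both $q$ and $q'$, so it does not join them. This proves part 1. It also proves part 2, unless the two addresses are 0 and 1.

In that case choose a letter $\sigma$ with $q\sigma\ne q'\sigma$. Exactly one of the two $\sigma$-transitions is a forest edge. The walk that takes this edge meets no collision afterwards. After $i$ letters it is at distance exactly $i$ from $\{q,q'\}$.

After reading $\sigma$, the other walk is at distance 0 or 1 from $\{q,q'\}$. If the distance is 0, it always stays closer to $\{q,q'\}$ than the first walk. If it is 1, it descends in a different subtree. So no word that starts with $\sigma$ joins $q$ and $q'$.

End of proof.

### 4.2 Pairs of states disperse

Let $R$ be a set of ordered pairs of distinct states. A *route* consists of a *root* $(q,q')\in R$ and a word $w\in\{0,1\}^h$. It has two walks, one from $q$ and one from $q'$, both reading $w$. Its *sink* is $(qw,q'w)$.

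**Lemma 4.3** *With probability $1-o(1)$ the following holds for every $R$ in which each state occurs at most $b_3$ times. At most $n/b_4$ pairs of distinct states are the sink of $2^h/b_3$ or more routes.*

Proof: Assume (a) and (b), and suppose that $T$ is a set of $\lceil n/b_4\rceil$ such sinks. We show that the transition table then has a short description.

*Regular routes.* Put $\lambda=h/4$, so that $2^\lambda=b_4^{25}$. The *middle states* of a route are the two states reached after $h/2$ letters. The *special states* of a root are its own two states and the targets of the collisions in its search. There are at most four of them. Call a route *regular* if:

- neither middle state can be reached from a special state in at most $\lambda$ steps;
- neither state of the sink can be reached from a middle state in at most $\lambda$ steps;
- no factor of length $\lambda$ occurs at two positions in $w$.

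Fix a root. By (1), the first two conditions each fail for a fraction $O(2^{-\lambda})$ of the words. The third fails for a fraction at most $h^22^{-\lambda}$.

A regular route with sink in $T$ visits each of its middle states only once, counting both walks. Suppose that a middle state is also visited at time $i$. Then $i\ne h/2$, because the two states of the sink differ. Also $i>\lambda$, by the first condition. Trace the two visits backwards for $\lambda$ steps. If they use the same transitions throughout, then $w$ has a repeated factor. Otherwise they enter some state by two different transitions. One of these is a collision, so that state is special, which contradicts the first condition.

At least $n2^h/(b_3b_4)$ routes end in $T$, and $|R|\le b_3n$. Discard the irregular routes, and keep one route for each combination of root and sink. By (1), the second step loses at most half. We are left with a set $X$ of at least $n2^h/b_4^2$ routes.

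*A sparse subfamily.* Mark each root in $R$ and each sink in $T$ independently, with probability $p=b_4^32^{-h}$. A route in $X$ is *marked* if its root and its sink are both marked. A marked route *survives* if no other marked route visits one of its middle states.

Fix a route in $X$ with a middle state $y$, and condition on the route being marked. The other routes that visit $y$ are of three kinds.

- By (b), at most $2(h+1)bb_32^h$ routes visit $y$ at all. Those with a different root and a different sink are marked with probability $p^2$.
- A route with the same root visits $y$ after more than $\lambda$ steps. By (1) there are at most $4(h+1)2^{h-\lambda}$ of these. Each is marked with probability $p$.
- A route with the same sink visits $y$ more than $\lambda$ steps before its end. By (1) and (b) there are at most $4(h+1)bb_32^{h-\lambda}$ of these. Each is marked with probability $p$.

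The expected number of marked routes of these kinds is at most $b_4^72^{-h}+2b_4^42^{-\lambda}=o(1)$. So the expected number of survivors is at least $p^2|X|/2\ge pnb_4/2$.

The number $v$ of marks has expectation at most $2pnb_3$, and it never exceeds $2nb_3$. Hence some outcome has more than $3v$ survivors, and in that outcome $v\ge1$. Keep exactly $3v$ of them. Call the transition by which a walk leaves its middle state *private*. There are $6v$ private transitions, and the kept routes use each of them exactly once.

*The description.* We describe the transition table in four parts.

1. List the $v$ marked pairs. There are at most $n^{2v}$ choices.
2. Give the set of $3v$ triples consisting of root, sink and word. There are at most $\binom{v^22^h}{3v}\le(v2^h)^{3v}$ choices.
3. Follow the first half of each walk, and give the target of each transition when it is first used. This locates the private transitions. Then give the remaining non-private targets in a fixed order. There are $n^{2n-6v}$ choices in all.
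4. Give the target of each private transition. From that target, the rest of the word leads to a known state along non-private transitions. By (b) there are at most $b$ candidates, so there are at most $b^{6v}$ choices.

There are $n^{2n}$ tables. The probability that a table has such a description is at most

$$\sum_{v\ge1}\Big(n^2\,(2nb_32^h)^3\,\frac{b^6}{n^6}\Big)^v=\sum_{v\ge1}\Big(\frac{8b^6b_3^3b_5^3}{n}\Big)^v=o(1).$$

End of proof.

### 4.3 Large sets reach almost everything

**Lemma 4.4** *With probability $1-o(1)$ the following holds for every $S\subseteq Q$ with $|S|\ge n/b_3$. The set $T$ of states that cannot be reached from $S$ in at most $2h+1$ steps has $\nu(T)\le1/b_3$.*

Proof: Assume (a) and (b). Put $\rho=1/b_3$ and suppose that $\nu(T)>\rho$. We count walks of length $h$.

At least $\rho n2^h$ walks start in $S$, and at most $b2^h$ walks end in any one state. So there are at least $\rho n/(2b)$ states in each of which at least $\rho2^h/2$ of these walks end. By (1), each such state is reached from at least $\rho2^h/4$ distinct members of $S$. A random choice of $\lfloor n/b_4\rfloor$ members of $S$ misses such a set with probability less than $1/n$. Hence some $S'\subseteq S$ with $|S'|\le n/b_4$ reaches at least $\rho n/(2b)$ states within $h$ steps.

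Similarly, at least $\rho n/2$ states each reach at least $\rho2^h/4$ distinct members of $T$ in $h$ steps. Hence some $T'\subseteq T$ with $|T'|\le n/b_4$ is reached from at least $\rho n/2$ states within $h$ steps.

It follows that there are $h_1,h_2\le h$ for which both of the following sets have at least $n/b_3^2$ elements:

- the set $V_1$ of states at distance exactly $h_1$ from $S'$;
- the set $V_2$ of states at distance exactly $h_2$ to $T'$.

Yet the distance from $S'$ to $T'$ exceeds $h_1+h_2+1$.

We bound the probability of this for fixed $S',T',h_1,h_2$. Reveal the transitions out of the states at distance less than $h_1$ from $S'$. Let $V$ be the set of states at distance less than $h_2$ to $T'$, and reveal all transitions into $V$. This determines $V_1$ and $V_2$. The unrevealed transitions are independent and uniform on $Q\setminus V$.

The event requires that no transition out of $V_1$ has been revealed and that none of them enters $V_2$. Its probability is therefore at most $\exp(-2n/b_3^4)$. There are only $\exp(O(n\log n/b_4))$ choices of $S',T',h_1,h_2$.

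End of proof.

## 5 Implementing the repair

Fix a target that satisfies Lemmas 4.1, 4.3 and 4.4. These properties do not involve the theory. Fix any theory $g$ with edge at least $\eta=n^{-\tau}$. From now on, probabilities refer to the examples and to the coins of the algorithm.

**Definition 5.1** *A* mixture *is a nonnegative vector $a$ on $Q$ with sum at most 1. We identify a state with the mixture concentrated on it. The mixture $aw$ is obtained by moving the weight of each state $q$ to $qw$. The* profile *of $a$ is the function*

$$F(a)(w)=\sum_qa(q)f(qw),\qquad w\in\{0,1\}^h.$$

*Let $\kappa(q,q')$ be the fraction of words of length $h$ that join $q$ and $q'$. The* overlap *of two mixtures is*

$$[a,a']=\sum_{q,q'}a(q)a'(q')\kappa(q,q').$$

By (b), the row sums of $\kappa$ are at most $b$. From this, from (b) itself, and from (c) with $q_3=q_4$, we get

$$\langle F(a),F(a')\rangle=[a,a']\pm\zeta, \tag{2}$$

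$$\sum_qa(q)a'(q)\le[a,a']\le b\max_qa(q), \tag{3}$$

$$\|aw\|^2\le b\|a\|^2\ \text{ for }|w|\le J,\qquad[a,a]=\mathbf E_w\|aw\|^2\le b\|a\|^2. \tag{4}$$

The inequalities in (4) hold for all nonnegative vectors.

### 5.1 From a theory to mixtures

This is the only step that uses $g$. It suppresses small inner products by tensor powers, as in Valiant [2015] and Cheng [2026]. It removes common directions by an energy argument in the manner of Frieze and Kannan [1999].

**Lemma 5.2** *There is a polynomial-time procedure that uses $g$ and $n4^J$ positive examples. With probability $1-o(1)$ it defines mixtures $a_i$, $i\in I$, such that:*

1. *$n/(b_1b_2^2)\le|I|\le n$;*
2. *each $a_i$ has a state $q_i$ with $a_i(q_i)\ge1/b_1$;*
3. *the sets $H_i=\{q:a_i(q)\ge1/b_2\}$ are pairwise disjoint;*
4. *for every $i$ and every word $w$ with $|w|\le J$, the procedure returns a number in $[-1,1]$ within $\zeta$ of $\sum_qa_i(q)f(qw)$.*

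The procedure does not learn the mixtures themselves, only the numbers in item 4. By (2), those numbers give overlaps to within $3\zeta$.

Proof: Put $t=l-J$ and $\mu=\mu_t$. In this proof a *prefix* is a word of length $t$, and *measure* means uniform measure on prefixes.

*Vectors.* On $\{0,1\}^{\le J}$ define $g_u(w)=g(uw)$ and $f_q(w)=f(qw)$. Strings shorter than $t$ make up a fraction at most $2^{-J}$ of $U$. So $\mathbf E_u\langle g_u,f_{q_0u}\rangle\ge\eta/2$.

Take an even $k\in[1/\gamma,2/\gamma]$, and put $X_u=g_u^{\otimes k}$ and $\phi_q=f_q^{\otimes k}$. These vectors have norm at most 1. By convexity,

$$\mathbf E_u\langle X_u,\phi_{q_0u}\rangle\ge(\eta/2)^k\ge2/b. \tag{5}$$

Let $\bar\kappa(q,q')$ be the fraction of $\{0,1\}^{\le J}$ that joins $q$ and $q'$. Its row sums are at most $b$. By (c),

$$|\langle f_q,f_{q'}\rangle|\le\bar\kappa(q,q')+\zeta+2^{h-J}\le\bar\kappa(q,q')+1/b .$$

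Therefore

$$\sum_{q,q'}\langle\phi_q,\phi_{q'}\rangle^2\le4^k(nb+n^2b^{-2k})\le nb^2. \tag{6}$$

*The procedure.* Maintain a subspace $W$, initially zero, with orthogonal projection $P$. Put $X'_u=X_u-PX_u$ and

$$C(u)=\{u':\langle X'_u,X'_{u'}\rangle\ge b^{-3}\}.$$

Membership in $C(u)$ is decided in polynomial time by Gram–Schmidt elimination on the numbers $\langle g_u,g_{u'}\rangle^k$.

Proceed in rounds. In each round draw fresh uniform prefixes $u_1,\dots,u_n$, and estimate the measure of each $C(u_i)$ by sampling. If one of the measures is large, add the corresponding $X_{u_i}$ to $W$ and start a new round. Otherwise stop. By the Chernoff bound we can arrange, with total failure probability $o(1)$, that a vector is added only when its set has measure at least $b^{14}/n$, and that we stop only when all measures are at most $b^{15}/n$.

Each addition lowers $\mathbf E_u\|X'_u\|^2$ by at least $b^{-6}\cdot b^{14}/n$. So $\dim W\le n/b^8$ at all times.

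*The sets catch many states.* Let $\Phi=\sum_q\phi_q\phi_q^{T}$. The square of its Frobenius norm is the sum in (6). Hence

$$\sum_q\|P\phi_q\|^2=\operatorname{tr}(P\Phi)\le(\dim W\cdot nb^2)^{1/2}\le nb^{-3}.$$

By (d) and Cauchy–Schwarz, $\sum_q\mu(q)\|P\phi_q\|\le1/b$. Together with (5), this gives $\mathbf E_u\langle X'_u,\phi_{q_0u}\rangle\ge1/b$.

Let $Y_q$ be the mean of $X'_u$ over the prefixes that lead to $q$. Then $\sum_q\mu(q)\|Y_q\|\ge1/b$. Draw $u$ uniformly, and draw $u'$ uniformly among the prefixes that lead to $q_0u$. We have

$$\mathbf E\langle X'_u,X'_{u'}\rangle=\sum_q\mu(q)\|Y_q\|^2\ge b^{-2}.$$

So $u'\in C(u)$ with probability at least $b^{-2}-b^{-3}$.

Call $u$ *good* if $\Pr(u'\in C(u)\mid u)\ge b^{-3}$ and $\mu(q_0u)\ge b^{-3}/n$. The good prefixes have measure at least $b^{-2}-3b^{-3}\ge b^{-3}$. For good $u$, the members of $C(u)$ that lead to $q_0u$ have measure at least $b^{-6}/n$.

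By (d), any set of at most $n/b^8$ states has $\mu$-mass at most $b^{-3}/2$. Until $n/b^8$ states have been collected, each draw therefore gives a good prefix with a new state with probability at least $b^{-3}/2$. By the Chernoff bound, with probability $1-o(1)$ every round contains $n/b^8$ good prefixes that lead to distinct states.

*The mixtures.* Take the $n$ sets of the last round, and delete the prefixes that lie in more than $b^{30}$ of them. The deleted prefixes have measure at most $b^{-15}$. Call the remaining sets $C_1,\dots,C_n$, and define

$$a_i(q)=nb^{-15}\Pr_u(u\in C_i,\ q_0u=q).$$

These are mixtures. At most $2n/b^9$ states lose measure $b^{-6}/(2n)$ or more in the deletion. So at least $n/b^9$ of the $a_i$ have an entry of size at least $b^{-22}$.

Moreover $\sum_ia_i\le nb^{15}\mu$ entrywise. So (4) and (d) give

$$\sum_{i,i'}[a_i,a_{i'}]\le nb^{32}. \tag{7}$$

*Estimation.* Let $S=\{uw:u\in C_i\}$ and $\Gamma=nb^{-15}N2^{-t}$, so that $\Gamma\le n2^{J+1}$. Write $P_U$ and $P_L$ for the uniform distributions on $U$ and $L$. Then $P_U(S)\le1/\Gamma$ and $P_L(S)\le3/\Gamma$. By (d),

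$$\sum_qa_i(q)f(qw)=\Gamma\Big(\frac{2|L|}{N}P_L(S)-P_U(S)\Big)=\Gamma\big(P_L(S)-P_U(S)\big)\pm3n^{-1/4}.$$

Estimate $P_L(S)$ from the $n4^J$ examples, which are independent of $S$. Estimate $P_U(S)$ from the same number of self-generated strings. Each estimate is within $\zeta/(3\Gamma)$, except with probability $\exp(-\Omega(2^J\zeta^2))$. A union bound over $i$ and $w$, followed by clipping to $[-1,1]$, gives item 4.

*Selection.* Keep those $i$ whose estimated $[a_i,a_i]$ is at least $b^{-45}$. By (3), at least $n/b^9$ indices are kept, and each kept mixture has an entry of size at least $b^{-47}\ge1/b_1$.

Connect two kept indices if their estimated overlap is at least $b_2^{-2}/2$. By (7), the degrees in this graph sum to at most $4nb^{32}b_2^2$. The greedy algorithm for Turán's bound finds an independent set $I$ of size at least $n/(b_1b_2^2)$. By (3), two indices with $H_i\cap H_{i'}\ne\emptyset$ would be connected. So item 3 holds.

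End of proof.

### 5.2 From mixtures to states

An *item* is a pair $e=(i,w)$ with $i\in I$ and $|w|=h$. It has a mixture $a_e=a_iw$, a *leader* $q_iw$, and a *heavy set* $H_e=H_iw$ that contains the leader. By (b) and Lemma 5.2:

- $|H_e|\le b_2$, and $a_e(y)\le b/b_2$ for $y\notin H_e$;
- each state lies in the heavy sets of at most $b2^h$ items.

For each ordered pair of items $e_0,e_1$ the algorithm forms a *pool*. It consists of the items $e$ for which the estimates of both $[a_e0,a_{e_0}0]$ and $[a_e1,a_{e_1}1]$ are at least $b_1^{-2}/2$. Pooling the common neighbours of two seeds is an idea from dictionary learning (Arora et al. [2014]). We use a different letter for each seed because states that share one successor have strongly correlated profiles.

The mixture of a nonempty pool is the average $\bar a$ of the mixtures of its items. By averaging, the algorithm knows every entry of $F(\bar ax)$ to within $\zeta$, for all $|x|\le2h+2$.

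**Lemma 5.3** *There is a set $Z$ of at least $n/b_3$ states such that each $z\in Z$ has a pool with $\bar a(z)\ge b_1^{-3}/2$ and $\bar a(y)\le2b/b_2$ for all $y\ne z$.*

Proof: For a letter $\sigma$, call $y$ and $y'$ *$\sigma$-relatives* if $\kappa(y\sigma,y'\sigma)\ge b_1^{-3}$. This relation is reflexive and symmetric. By (b) we have $\sum_{y'}\kappa(y\sigma,y'\sigma)\le b$, so a state has at most $bb_1^3$ such relatives.

Suppose that $e$ is in the pool of $e_0,e_1$. Then $[a_e\sigma,a_{e_\sigma}\sigma]\ge b_1^{-2}/4$ for both letters $\sigma$. This overlap is the sum of the terms $a_e(y)a_{e_\sigma}(y')\kappa(y\sigma,y'\sigma)$. The terms in which one of the three factors is below $b_1^{-3}$ contribute at most $(2b+1)b_1^{-3}$. So some term has all three factors at least $b_1^{-3}$. Hence, for both $\sigma$:

$$\text{some }y_\sigma\in H_e\text{ with }a_e(y_\sigma)\ge b_1^{-3}\text{ is a }\sigma\text{-relative of a state in }H_{e_\sigma}. \tag{8}$$

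Call a pair of distinct states *popular* if it lies in the heavy sets of at least $2^h/b_3$ items. Apply Lemma 4.3 to the set $R$ of pairs of distinct states that lie in a common $H_i$. It shows that there are at most $n/b_4$ popular pairs.

Call a state *bad* if it belongs to a popular pair, or to a pair whose search has two collisions. There are at most $3n/b_4$ bad states. Call an item *clean* if no state of its heavy set has a bad relative, for either letter. The number of items that are not clean is at most

$$(3n/b_4)(2bb_1^3)(b2^h)\le n2^h/b_3.$$

Let $Z$ be the set of states that lead at least $2^h/b_2^3$ clean items. There are at least $n2^h/(b_1b_2^2)$ items in all. So at least half of them are clean and have their leader in $Z$. Each state leads at most $b2^h$ items, and therefore $|Z|\ge n/b_3$.

Fix $z\in Z$. It is not bad, so each $y\ne z$ shares a heavy set with $z$ in fewer than $2^h/b_3$ items. Consequently, for any set $Y$ of at most $b_2^3$ states, some clean item with leader $z$ has a heavy set that meets $Y$ in no state other than $z$. We use this twice.

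1. Choose $e_0$ in this way, where $Y$ consists of the 0-relatives of the 1-relatives of $z$. Let $Y_0$ be the set of 0-relatives of states in $H_{e_0}$.
2. Choose $e_1$ in this way, where $Y$ consists of the 1-relatives of states in $Y_0$. Let $Y_1$ be the set of 1-relatives of states in $H_{e_1}$.

Both $Y_0$ and $Y_1$ have at most $b_2^2$ elements, and neither contains a bad state.

We claim that $Y_0\cap Y_1=\{z\}$. Let $y$ lie in both sets. By the choice of $e_1$, the state of $H_{e_1}$ of which $y$ is a 1-relative must be $z$. By the choice of $e_0$, the state of $H_{e_0}$ of which $y$ is a 0-relative must then be $z$ as well. Since $z$ is not bad, part 1 of Lemma 4.2 gives $y=z$.

Now consider the pool of $e_0,e_1$. By (3) it contains every item with leader $z$, so it has at least $2^h/b_2^3$ members. Call a member *exceptional* if the states $y_0$ and $y_1$ in (8) differ. Its heavy set then contains a pair from $Y_0\times Y_1$, and no such pair is popular. So there are at most $b_2^42^h/b_3$ exceptional members, which is less than half of the pool.

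Every other member has $y_0=y_1=z$. For such a member, $z\in H_e$ and $a_e(z)\ge b_1^{-3}$. This gives the bound on $\bar a(z)$.

Finally let $y\ne z$. A member whose heavy set contains $y$ is either exceptional, or its heavy set contains both $y$ and $z$. Such members form a fraction at most $(b_2^4+1)b_2^3/b_3\le b/b_2$ of the pool. All other members have $a_e(y)\le b/b_2$.

End of proof.

The algorithm must also recognize the useful pools. The profile of a single state has constant absolute value, and we test for this with a fourth moment, in the spirit of Friedgut et al. [2002]. Let $m_2$ and $m_4$ be the second and fourth moments of the estimated profile of a pool. The pool is *accepted* if

$$m_2\ge b_1^{-7}\qquad\text{and}\qquad m_4-m_2^2\le b_1^{-20}.$$

**Lemma 5.4** *Every accepted pool represents a state $z$, in the following sense. For every $|x|\le2h+2$, the signs of the estimate of $F(\bar ax)$ differ from $F(zx)$ on a fraction at most $1/b_1$ of the words. Every $z\in Z$ is represented by an accepted pool.*

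Proof: Take an accepted pool. In each class of twins move all weight to one member, and call the resulting mixture $a$. This changes none of the profiles $F(\bar ax)$. Let $z$ be a heaviest state of $a$, and let $r$ be $a$ with the entry at $z$ removed.

By (c), with $w$ uniform in $\{0,1\}^h$,

$$m_2=\mathbf E_w\|aw\|^2+O(\zeta),\qquad m_4=\mathbf E_w\Big(\|aw\|^4+2\sum_{y\ne y'}(aw)(y)^2\,(aw)(y')^2\Big)+O(\zeta).$$

We have $\mathbf E_w\|aw\|^4\ge(\mathbf E_w\|aw\|^2)^2$. Since the weights are nonnegative, $(aw)(y)^2\ge\sum_{q:\,qw=y}a(q)^2$. With part 2 of Lemma 4.2 this gives

$$m_4-m_2^2+O(\zeta)\ \ge\ 2\sum_{q\ne q'}a(q)^2a(q')^2\big(1-\kappa(q,q')\big)\ \ge\ \tfrac12\|a\|^2\|r\|^2 .$$

So $\|a\|^2\|r\|^2\le3b_1^{-20}$. By (4) and the lower bound on $m_2$, we have $\|a\|^2\ge3b_1^{-8}$. Hence $\|r\|^2\le b_1^{-12}$ and $a(z)^2\ge b_1^{-8}$.

Now $F(ax)=a(z)F(zx)+F(rx)$. By (2) and (4), $\|F(rx)\|^2\le b\|r\|^2+\zeta$. A wrong sign requires a deviation of at least $a(z)$ from $a(z)F(zx)$. So the fraction of wrong signs is at most

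$$2\,(b\,b_1^{-12}+\zeta+\zeta^2)\,b_1^{8}\le1/b_1 .$$

For the last claim, take $z\in Z$ and its pool from Lemma 5.3. Let $r$ now be $\bar a$ with the entry at $z$ removed. By (2) and (3), $\|F(r)\|^2\le2b^2/b_2+\zeta\le b_1^{-99}$. Hence $m_2\ge b_1^{-7}$.

We also have $|F(\bar a)^2-\bar a(z)^2|\le2|F(r)|$ pointwise. So $F(\bar a)^2$ has variance at most $4b_1^{-99}$, and the pool is accepted. A class of twins has at most $b$ members, by (b), so the class of $z$ is the heaviest. The pool therefore represents $z$.

End of proof.

### 5.3 Merging states

We finish by merging nodes whose subtrees look alike, as in Trakhtenbrot and Barzdin [1973].

Proof of Theorem 3.1: Run the procedures of Sections 5.1 and 5.2.

*Transitions.* Create a node for each accepted pool and each word $x$ with $|x|\le2h+2$. Attach to it the sign vector of Lemma 5.4. If the pool represents $z$, the node stands for the state $zx$. Merge two nodes when their sign vectors differ on at most $1/20$ of the words.

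Equal states and twins have equal profiles. By (2) and Lemma 4.2, the profiles of any other two states differ on a fraction at least $1/8-\zeta$ of the words. So two nodes are merged exactly when they stand for equal states or for twins. All these states are reachable from $q_0$, so there are at most $s$ classes.

For $|x|\le2h+1$, let the letter $\sigma$ lead from the class of the node for $x$ to the class of the node for $x\sigma$. These *learned* transitions agree with $A$ up to twins. They cover every state that can be reached from $Z$ in at most $2h+1$ steps. Complete the table arbitrarily.

*Labels.* Choose one sign vector for each class. For each $w\in\{0,1\}^h$ that can be followed from that class along learned transitions, cast the entry at $w$ as a vote for the class that is reached. Label the classes by majority.

At most $n2^h/b_1$ votes are wrong. A twinless state that gets the wrong label has at least half of its votes wrong. So all such states together receive at most $2n2^h/b_1$ votes.

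*The start.* Add a binary prefix tree with a non-accepting state for each word shorter than $t_0$. This takes at most $2n/l$ states. It remains to send each word $u$ of length $t_0$ to a class. We first show that a good assignment exists.

Let $E$ be the set of states that have a twin or cannot be reached from $Z$ in at most $2h+1$ steps. Send $u$ to the class of $q_0u$ whenever $q_0u\notin E$. By Lemmas 4.2 and 4.4, the set $E$ contains at most $2\sqrt n+nb^6/b_3$ states that are not thin. By (d), (e) and Cauchy–Schwarz,

$$\sum_{r=t_0}^{l}\mu_r(E)\le b^{-2}+(l+1)\Big(\frac bn\big(2\sqrt n+nb^6/b_3\big)\Big)^{1/2}\le2b^{-2}.$$

Consider a uniform string of length $r\ge t_0+h$. If its walk in $A$ avoids $E$ from time $t_0$ on, our automaton follows that walk exactly. The string is then misclassified only if its final state has the wrong label.

For $q\notin E$, let $p_q$ be the fraction of words $w\in\{0,1\}^h$ along which $q$ casts a vote for a wrongly labelled twinless state. Then $\sum_qp_q\le2n/b_1$. So this kind of error has probability at most

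$$\sum_q\mu_{r-h}(q)\,p_q\le\Big(\frac bn\cdot\frac{2n}{b_1}\Big)^{1/2}\le b^{-2}.$$

Strings shorter than $t_0+h$ form a fraction less than $b^{-2}$ of $U$. The assignment therefore has error at most $4b^{-2}$.

*Finding an assignment.* By (d), an automaton that accepts $M\subseteq U$ has error

$$\frac{|L|}{N}-\big(P_L(M)-P_U(M)\big)\pm n^{-1/4}.$$

Take $n4^J$ new positive examples and the same number of self-generated uniform strings. Choose the assignment that maximizes the empirical value of $P_L(M)-P_U(M)$. This value is a sum of one term for each $u$, so each $u$ can be optimized separately in polynomial time.

There are at most $n^{2n/l}\le2^n$ assignments. By Hoeffding's inequality, with probability $1-o(1)$ all their empirical values are accurate to within $b^{-2}$. The chosen automaton then has error $O(b^{-2})\le n^{-3\tau}$ and at most $s+2n/l$ states.

We have used $2n4^J\le n^{1+\varepsilon}$ examples. There are at most $n2^h$ items and at most $(n2^h)^2$ pools, so every step takes polynomial time.

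For negative examples, apply the result to the complementary target and the theory $-g$, and complement the output. The complementary target has the same distribution as $A$.

End of proof.

## 6 Conclusions and further work

For random targets and uniform examples, a modest saving in code length is enough. The theory that achieves it may fit the data poorly. Together with $n^{1+\varepsilon}$ fresh examples, it nevertheless yields in polynomial time a theory whose code length and fit are essentially optimal. Positive and negative examples serve equally well for this, which proves for random targets a form of the claim made by Adriaans and Jacobs [2006]. Any efficient heuristic that gains a small edge on these targets can be completed to an efficient learner.

The results are asymptotic, and our constants are far too large for practical use. Three questions remain open:

- How many examples does a polynomial-time learner need to gain the first edge?
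- Can the required edge be lowered towards $n^{-1/2}$, which is the order that a constant theory already attains?
- Can the transitions be recovered efficiently from the weak theory alone, with examples used only for the labels?
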